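# A Short Proof of the Optimality of (s, S) Policies under Markovian Demand

Claude

*Autonomous unpublished manuscript*

Sethi and Cheng (1997) proved that a state-dependent $(s,S)$ policy is optimal in a finite horizon inventory model with backlogging and Markovian demand. Their assumptions are convex surplus costs of linear growth, fixed ordering costs that do not increase in expectation, and a cost of overstocking that tends to infinity. We give a short, self-contained proof of this theorem. It shows that the marginal costs of the problem *without* fixed costs still satisfy a tangent inequality when fixed costs are present, with an error of at most one fixed cost. The argument also covers their models with no-ordering periods, with feasible storage and service constraints, and with a discounted infinite horizon.

---

An $(s,S)$ policy raises the stock to $S$ when it is found below $s$, and otherwise orders nothing. Such policies are the standard answer to inventory problems with a fixed ordering cost. Theorem 4.1 of Sethi and Cheng (1997) establishes their optimality when demands and costs are driven by a Markov chain, with $s$ and $S$ depending on the period and on the state of the chain.

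Without fixed costs the problem is easy. The cost of starting from a given stock level after ordering is convex, and the option to order replaces its slope $r$ by $r^+=\max(r,0)$. A fixed cost $K$ destroys convexity. The usual remedy is to assume that the cost is $K$-convex, find $s$ and $S$, write the optimized cost piece by piece, and check case by case that the pieces form a $K$-convex function again.

Our observation is that the rule $r\mapsto r^+$ survives the fixed cost. Take a line through a point of the graph that lies below the graph on the left of that point, and at most $K$ above it on the right. If the cost after ordering has such a line with slope $r$, then the optimized cost has one with slope $r^+$. This takes a few lines to prove and makes no reference to $s$ or $S$. The sign of the slope then gives the form of the policy.

The paper is arranged as follows. Section 1 compares the argument with earlier ones. Section 2 states the model, and Section 3 supplies the dynamic programming facts. Section 4 contains the new argument and completes the proof of the main theorem. Sections 5, 6 and 7 treat the constrained, infinite horizon and cyclic models, and are not needed for that theorem. Section 8 offers some closing comments.

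## 1. REVIEW OF LITERATURE AND ITS RELATION TO OUR PROOF

Scarf (1960) introduced $K$-convexity to prove the optimality of $(s,S)$ policies over a finite horizon. Zabel (1962) removed the need for differentiability, and Iglehart (1963) treated the infinite horizon. Markovian demand was studied by Karlin and Fabens (1959) and, in continuous time, by Song and Zipkin (1993). Perera and Sethi (2023) survey the subject.

The proofs we know at the generality of Sethi and Cheng follow Scarf. Bertsekas (2005) gives a textbook version of the method, which remains in use in Feinberg and Liang (2016) and Chen et al. (2026). In Sethi and Cheng the work lies in their six-part Proposition 4.2. It derives the shape of a $K$-convex function from comparisons of secants, with separate limiting arguments when $s$ or $S$ is $-\infty$. It then proves preservation of $K$-convexity in four cases, according to the position of three points relative to $s$. The proof below needs no secants, no piecewise formula for the value function, and no analysis at $-\infty$.

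Other methods are available under other hypotheses. Veinott (1966) allows quasiconvex one-period costs but restricts the movement of their minimizers over time. Zheng (1991) and Benkherouf (2008) give alternative proofs for stationary models. These results do not contain the theorem considered here.

Several of our ingredients are old:

- Scarf's original definition is a one-sided tangent inequality whose slope is the derivative of the function. Our inequality is two-sided and leaves the slope free. It is a dual description of $K$-convexity (Remark 4.1).
- The hypothesis of our Proposition 4.2 is a form of the quasi-$K$-convexity of Porteus (1971). Reasoning of that kind, and the use of subadditivity of the fixed cost, appear in Veinott (1966).
- The recursion for the slopes is the familiar one of base-stock theory; see Iglehart and Karlin (1962).
- The verification and limiting arguments of Sections 3 and 6 are standard.

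What we have not seen elsewhere is Proposition 4.1, together with its consequence that slopes computed without fixed costs remain valid with them.

## 2. FORMULATION OF THE MODEL

The periods are $0,1,\dots,N$. The demand state $i_k$ is a Markov chain on $I=\{1,\dots,L\}$ with transition probabilities $p_{ij}$. In period $k<N$ the manager observes $i_k$ and the surplus $x_k\in\mathbb R$, and orders $u_k\ge0$ for immediate delivery. A demand $\xi_k\ge0$ follows. Shortages are backlogged, so that
$$x_{k+1}=x_k+u_k-\xi_k .$$

A policy $U=(u_k)$ is *admissible* if each $u_k$ depends measurably on the history observed so far. Given this history, the law of $(i_{k+1},\xi_k)$ depends only on $k$ and $i_k$, and $\xi_k$ has finite mean. In Sethi and Cheng this law is the product of a row of $(p_{ij})$ and a demand density. We do not need that special form.

Let $\delta(u)=1$ for $u>0$ and $\delta(u)=0$ otherwise. The ordering cost in state $i$ is
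$$c_k(i,u)=K_k^i\,\delta(u)+c_k^i u,\qquad K_k^i\ge0,\quad c_k^i\ge0. \tag{2.1}$$
The surplus cost $f_k(i,\cdot)$ is convex and satisfies
$$0\le f_k(i,x)\le C(1+|x|). \tag{2.2}$$
Its right derivative $f_k'(i,\cdot)$ is therefore nondecreasing, with values in $[-C,C]$. Starting from $i_n=i$ and $x_n=x$, we wish to minimize
$$J_n(i,x;U)=E\Big[\sum_{k=n}^{N-1}c_k(i_k,u_k)+\sum_{k=n}^{N}f_k(i_k,x_k)\Big] \tag{2.3}$$
over all admissible $U$.

## 3. DYNAMIC PROGRAMMING AND VERIFICATION

Write
$$F_{n+1}(b)(i,y)=E\big[b(i_{n+1},y-\xi_n)\mid i_n=i\big]. \tag{3.1}$$
Define $v_N=f_N$ and, for $n<N$,
$$v_n(i,x)=f_n(i,x)+\inf_{u\ge0}\big\{c_n(i,u)+F_{n+1}(v_{n+1})(i,x+u)\big\}. \tag{3.2}$$

**Theorem 3.1.** (i) *Each $v_n(i,\cdot)$ is finite and Lipschitz, and $v_n\ge f_n\ge0$.*

(ii) *Every admissible $U$ satisfies $v_n(i,x)\le J_n(i,x;U)$. Equality holds if $u_k=\hat u_k(i_k,x_k)$, where the $\hat u_k$ are Borel functions attaining the infimum in* (3.2).

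**Proof.** Part (i) holds for $v_N$; suppose it holds for $v_{n+1}$. The expression in braces in (3.2) is then nonnegative, and it is finite because demand has finite mean. It is Lipschitz in $x$ with a constant independent of $u$. Its infimum has the same three properties, which gives (i) for $v_n$.

For any admissible $U$, (3.2) gives
$$E\,v_k(i_k,x_k)\le E\big[f_k(i_k,x_k)+c_k(i_k,u_k)\big]+E\,v_{k+1}(i_{k+1},x_{k+1}),$$
with equality if $u_k$ attains the infimum. All terms are nonnegative, so successive substitution for $k=n,\dots,N-1$ proves (ii). □

No measurable selection theorem is needed, since the next section exhibits the minimizers.

## 4. OPTIMALITY OF (s, S) POLICIES

We impose the two conditions of Sethi and Cheng. For $n<N$ and $i\in I$,
$$K_n^i\ge\sum_{j}p_{ij}K_{n+1}^j, \tag{4.1}$$
$$c_n^i\,y+F_{n+1}(f_{n+1})(i,y)\to+\infty\quad\text{as }y\to+\infty. \tag{4.2}$$
Nothing is ordered in period $N$, so we may take $K_N^j=0$.

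**Definition 4.1.** Let $K\ge0$ and let $g(y)$ be finite. A real number $r$ is a *$K$-slope of $g$ at $y$* if
$$g(x)+K\delta(x-y)\ge g(y)+r(x-y)\quad\text{for all }x. \tag{4.3}$$

Thus a $0$-slope is an ordinary subgradient. In the next two propositions, $g:\mathbb R\to(-\infty,+\infty]$ is lower semicontinuous (l.s.c.), $g(x)\to+\infty$ as $x\to+\infty$, and
$$h(x)=\inf_{w\ge x}\,[K\delta(w-x)+g(w)]. \tag{4.4}$$
The value $+\infty$ is allowed only for use in Sections 5 and 6.

**Proposition 4.1.** *If $r$ is a $K$-slope of $g$ at $y$, then $r^+$ is a $K$-slope of $h$ at $y$.*

**Proof.** For every $w$,
$$g(w)+K\delta(w-y)\ge h(y)+r^+(w-y).$$
Indeed, if $r<0$ and $w>y$, this follows from the definition of $h(y)$. Otherwise $r(w-y)\ge r^+(w-y)$, and it follows from (4.3) and $g(y)\ge h(y)$.

Now let $w\ge x$. Since $\delta(w-x)+\delta(x-y)\ge\delta(w-y)$ and $r^+\ge0$, we obtain
$$[K\delta(w-x)+g(w)]+K\delta(x-y)\ge h(y)+r^+(x-y).$$
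Take the infimum over $w\ge x$. □

If $g$ has a $K$-slope $r$ at $y$, then by (4.3) at least one of the following holds, the first if $r\le0$ and the second if $r\ge0$:

(a) $g(x)\ge g(y)$ for all $x<y$;

(b) $K+g(w)\ge g(y)$ for all $w>y$.

In words, either no lower stock level is better than $y$, or no order from $y$ is worth its fixed cost.

**Proposition 4.2.** *Suppose that* (a) *or* (b) *holds at each $y$. Then there are $-\infty\le s\le S<+\infty$ such that the infimum in* (4.4) *is attained at $w=S$ when $x<s$, and at $w=x$ when $x\ge s$.*

**Proof.** Let
$$O=\{y:\ K+g(w)<g(y)\text{ for some }w>y\}$$
be the set where (b) fails. For $x\notin O$ the infimum is attained at $w=x$. If $O$ is empty, take $s=S=-\infty$.

Otherwise, every $y\in O$ satisfies (a), so $O$ contains every $x<y$ (use the same $w$). Also $O$ is open, because $g$ is l.s.c. Hence $O=(-\infty,s)$ for some $s\le+\infty$.

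Fix $y\in O$ and let $S$ minimize $g$ on $[y,\infty)$. By (a), $S$ minimizes $g$ on $\mathbb R$. Thus $S\notin O$, that is, $s\le S$. For $x<s$ we have $K+g(S)<g(x)$, so the infimum is attained at $w=S$. □

We can now prove the theorem of Sethi and Cheng. As in their Remark 4.4, the value $s=-\infty$ is allowed and means that no order is placed.

**Theorem 4.1.** *In the model of Section 2, let* (4.1) *and* (4.2) *hold. There are $-\infty\le s_n^i\le S_n^i<+\infty$, for $n<N$ and $i\in I$, such that the feedback policy*
$$\hat u_n(i,x)=\begin{cases}S_n^i-x,&x<s_n^i,\\ 0,&x\ge s_n^i,\end{cases} \tag{4.5}$$
*is optimal among all admissible policies, from every initial period, state and surplus.*

**Proof.** Put
$$z_n(i,y)=c_n^i\,y+F_{n+1}(v_{n+1})(i,y),$$
and let $h_n(i,\cdot)$ be given by (4.4) with $g=z_n(i,\cdot)$ and $K=K_n^i$. With $w=x+u$, equation (3.2) becomes
$$v_n(i,x)=f_n(i,x)-c_n^i\,x+h_n(i,x). \tag{4.6}$$
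By Theorem 3.1(i) and (4.2), $z_n(i,\cdot)$ is continuous and tends to $+\infty$ at $+\infty$.

Define $q_N=f_N'$ and, for $n<N$,
$$r_n(i,y)=c_n^i+F_{n+1}(q_{n+1})(i,y),\qquad q_n(i,y)=f_n'(i,y)-c_n^i+r_n(i,y)^+ . \tag{4.7}$$
These functions are bounded and nondecreasing in $y$, so the expectations exist.

We claim that $q_n(i,y)$ is a $K_n^i$-slope of $v_n(i,\cdot)$ at $y$, for all $i$ and $y$. For $n=N$ this follows from the convexity of $f_N$. Assume it for $n+1$. Then, for all $j,\xi,x,y$,
$$v_{n+1}(j,x-\xi)+K_{n+1}^j\delta(x-y)\ge v_{n+1}(j,y-\xi)+q_{n+1}(j,y-\xi)(x-y).$$
Average over $(j,\xi)=(i_{n+1},\xi_n)$ given $i_n=i$, add $c_n^ix$ to both sides, and use (4.1):
$$z_n(i,x)+K_n^i\delta(x-y)\ge z_n(i,y)+r_n(i,y)(x-y). \tag{4.8}$$
By Proposition 4.1, $r_n(i,y)^+$ is a $K_n^i$-slope of $h_n(i,\cdot)$ at $y$. Add to this the tangent inequality at $y$ of the convex function $f_n(i,x)-c_n^ix$. By (4.6), the result is the claim for $n$.

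Thus (4.8) holds for every $n<N$, and $z_n(i,\cdot)$ satisfies (a) or (b) at each point. Proposition 4.2 supplies $s_n^i$ and $S_n^i$ for which the Borel function (4.5) attains the infimum in (3.2). This policy is optimal by Theorem 3.1(ii). □

**Remark 4.1.** A real-valued $g$ has a $K$-slope at $y$ exactly when
$$\sup_{x<y}\frac{g(y)-g(x)}{y-x}\ \le\ \inf_{w>y}\frac{K+g(w)-g(y)}{w-y}.$$
Requiring this at every $y$ is the usual definition of $K$-convexity. The proof therefore also recovers the $K$-convexity of the value functions. The saving comes from carrying one explicit number between the two sides. That number need not be the derivative of $g$, and so it need not depend on where the reorder points fall.

**Remark 4.2.** The fixed costs do not occur in (4.7). Setting them all to zero in (4.8) shows that $r_n$ is a subgradient of $z_n$ for the problem without fixed costs. Hence $a_n^i=\sup\{y:r_n(i,y)<0\}$, with $\sup\emptyset=-\infty$, is an optimal base-stock level for that problem.

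For any fixed costs obeying (4.1), the thresholds constructed above satisfy $s_n^i\le a_n^i\le S_n^i$ whenever $s_n^i>-\infty$. The first inequality holds because (b) fails at each $y<s_n^i$, which forces $r_n(i,y)<0$. The second holds because, by (4.8), $r_n(i,y)<0$ excludes a minimizer of $z_n(i,\cdot)$ to the left of $y$.

## 5. CONSTRAINED MODELS

The two constrained models of Sethi and Cheng change the term $r_n^+$ in (4.7) and leave the argument otherwise much the same.

### 5.1. No-ordering Periods

Suppose that $u_n=0$ is required in some specified periods. As in their treatment, these periods retain nominal ordering costs for the purposes of (4.1) and (4.2).

**Theorem 5.1.** *Under* (4.1) *and* (4.2), *a policy of the form* (4.5) *is optimal, with $s_n^i=-\infty$ in the no-ordering periods.*

**Proof.** In such a period, restrict (3.2) to $u=0$. Theorem 3.1 is unaffected, and $h_n=z_n$. The induction in Theorem 4.1 then goes through with $r_n$ in place of $r_n^+$ in that period. □

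### 5.2. Storage and Service Constraints

Sethi and Cheng express a storage limit and a service requirement in the form
$$A_n^i\le x_n+u_n\le B\quad\text{when }i_n=i, \tag{5.1}$$
where $A_n^i$ and $B$ are real numbers.

**Theorem 5.2.** *Assume* (4.1), *that $A_n^i\le B$ for all $n$ and $i$, and that the initial surplus is at most $B$. Then a policy of the form* (4.5), *with $A_n^i\le s_n^i\le S_n^i\le B$, is optimal subject to* (5.1).

**Proof.** Since demand is nonnegative, the surplus stays in $(-\infty,B]$. We work on this half-line and restrict (3.2) to feasible orders. The induction hypothesis is that $v_{n+1}(j,\cdot)$ is nonnegative, l.s.c., of at most linear growth, and has $K_{n+1}^j$-slopes given by a bounded Borel function $q_{n+1}(j,\cdot)$. It holds for $v_N=f_N$.

Under this hypothesis $z_n(i,\cdot)$ has at most linear growth, is l.s.c. by Fatou's lemma, and satisfies (4.8) for $x,y\le B$. Write $A=A_n^i$ and $K=K_n^i$. Let $g=z_n(i,\cdot)$ on $[A,B]$ and $g=+\infty$ elsewhere. Then (4.6) holds with $h_n(i,\cdot)$ equal to the function $h$ of (4.4).

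The function $g$ satisfies (a) at $y<A$ and (b) at $y>B$, and it has the $K$-slope $r_n(i,y)$ at $y\in[A,B]$. Proposition 4.2 therefore applies. Every $x<A$ must order, so $A\le s\le S\le B$, and $S$ minimizes $g$.

Now $h=K+g(S)$ on $(-\infty,s)$ and $h=g$ on $[s,B]$, with $h(s)\le K+g(S)$. Thus $h$ is bounded and l.s.c. on $(-\infty,B]$. At $y\in[A,B]$ it has the $K$-slope $r_n(i,y)^+$, by Proposition 4.1. At $y<A$ it has the $K$-slope $0$, because it is constant on $(-\infty,y]$ and $h\ge g(S)=h(y)-K$ everywhere.

By (3.2) and (4.6), the induction hypothesis holds for $v_n$, with $r_n^+$ in (4.7) replaced by $0$ for $y<A$. The proof of Theorem 3.1(ii) applies to feasible policies and gives optimality. □

## 6. THE NONSTATIONARY INFINITE HORIZON PROBLEM

Let the data of Section 2 be given for all periods, let $0<\alpha\le1$, and consider
$$J_n(i,x;U)=\sum_{k=n}^{\infty}\alpha^{k-n}E\big[c_k(i_k,u_k)+f_k(i_k,x_k)\big]\in[0,+\infty]. \tag{6.1}$$
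Theorem 6.2 of Sethi and Cheng does not list (4.1) among its hypotheses, but its proof uses that condition through the finite horizon induction. We assume the discounted version, which (4.1) implies:
$$K_n^i\ge\alpha\sum_jp_{ij}K_{n+1}^j. \tag{6.2}$$

**Theorem 6.1.** *If* (4.2) *and* (6.2) *hold for all $n$ and $i$, then a policy of the form* (4.5) *minimizes* (6.1) *for all $n,i,x$. The minimum is finite if $\alpha<1$ and the conditional mean demands are bounded by a constant $M$.*

**Proof.** Sections 3 and 4 apply to the discounted problem with $\alpha F_{n+1}$ in place of $F_{n+1}$. Mark the functions for horizon $N$ with a superscript $N$. Since $v_N^{N+1}\ge f_N=v_N^N$ and (3.2) preserves order, $v_n^N$ increases with $N$ to a limit $v_n\le+\infty$. Costs are nonnegative, so Theorem 3.1(ii) gives $v_n(i,x)\le J_n(i,x;U)$ for every $U$.

By monotone convergence,
$$z_n^N(i,y)\uparrow z_n(i,y):=c_n^i\,y+\alpha F_{n+1}(v_{n+1})(i,y).$$
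Hence $z_n(i,\cdot)$ is l.s.c. and tends to $+\infty$ at $+\infty$. At each $y$, one of (a) and (b) holds for infinitely many $N$, and so holds in the limit. Define $h_n(i,\cdot)$ from $z_n(i,\cdot)$ by (4.4). Proposition 4.2 gives a rule $\hat u_n$ of the form (4.5) that attains this infimum.

Fix $i$ and $x$, and put $\ell=\lim_N h_n^N(i,x)$. If $\ell<\infty$, the sets
$$\{w\ge x:\ K_n^i\delta(w-x)+z_n^N(i,w)\le\ell\},\qquad N>n,$$
are compact and decreasing. They are nonempty because the finite horizon infima are attained. A common point shows that $h_n(i,x)\le\ell$, and this is trivial if $\ell=\infty$. Passing to the limit in (4.6), we get
$$v_n(i,x)\ge f_n(i,x)+c_n(i,\hat u_n(i,x))+\alpha F_{n+1}(v_{n+1})(i,x+\hat u_n(i,x)).$$
Iterate this inequality and discard the nonnegative remainder. This gives $v_n(i,x)\ge J_n(i,x;\hat U)$ for the policy $\hat U$ generated by the $\hat u_k$. So $\hat U$ is optimal.

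For the last assertion, never ordering costs at most $\sum_{m\ge0}\alpha^mC(1+|x|+mM)<\infty$. □

For $\alpha=1$ the minimum may be infinite, in which case every policy is trivially optimal.

## 7. THE CYCLIC DEMAND MODEL

Demand is cyclic when the chain visits $1,2,\dots,L$ in turn and then starts again.

**Corollary 7.1.** *In addition to the hypotheses of Theorem 6.1, suppose that the cost functions and the conditional law of $(i_{k+1},\xi_k)$ given $i_k$ do not depend on $k$. Then the optimal thresholds can be chosen to depend only on the demand state. For cyclic demand, the thresholds in use repeat every $L$ periods.*

**Proof.** The function $z_n^N$ depends on $n$ and $N$ only through $N-n$. Its limit $z_n$ is therefore independent of $n$, and one application of Proposition 4.2 for each $i$ serves all periods. □

## 8. CONCLUDING REMARKS

The proof rests on the single inequality (4.8). Condition (4.1) carries it through the expectation, and Proposition 4.1 carries it through the ordering decision. The sign of its slope shows that the stock levels at which an order pays form a half-line, possibly empty. Condition (4.2) serves only to provide a level to order up to.
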